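# On the Entropy of AdaBoost's Example Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of $\ell_1$ regularized AdaBoost is an entropy maximization problem, and Shen and Li conjectured that some consequences of this fact extend to stage-wise AdaBoost. We determine how far this is true of the entropy of the example weights. Let $K$ be the least entropy deficit of a weighting of the $M$ examples under which no weak classifier has an edge. The regularized algorithm has deficit at most $K$ at every temperature. We prove that stage-wise AdaBoost has deficit at most $40K\sqrt{\log M}$ at every round, and we construct training sets on which this order is attained. With shrinkage $\nu$, the worst-case factor is $\Theta((\log M)^{\nu/2})$. Both results come from tight bounds, independent of $M$, on the total weight that AdaBoost can place above a given cap.

## 1 Introduction

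AdaBoost [2] maintains a distribution over the training examples and moves it toward those that are hard to classify. A long-standing concern is that the distribution may concentrate on a few outliers. MadaBoost [3], smooth boosting [4] and soft-margin LPBoost [5] prevent this by capping the weights. Entropy regularized LPBoost [6] also penalizes their relative entropy.

Shen and Li [1] showed that the exponential loss has such a mechanism of its own. Under an $\ell_1$ constraint on the coefficients, its dual is LPBoost with an entropy term, so the optimal example weights are as uniform as their edges allow. They conjectured that some of their results also hold for stage-wise AdaBoost [1, Section 3.3], and they plotted the entropy of its weights round by round.

Earlier work describes single rounds and the limit. Each update is an entropy projection onto one constraint [7], and on nonseparable data the weights converge to the maximum entropy distribution with zero edges [8]. With infinitesimal steps, boosting follows the regularization path under a monotonicity condition [9]. Finite-time analyses [10], [11], [12] bound the loss, the margin or the edge. To our knowledge, none of these works determines how far the entropy can fall at an intermediate round. Convexity alone bounds the deficit by $O(K\log M)$, which says nothing once $K\ge1$.

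Our contributions are as follows.

1. We prove that at every round the deficit is at most $40\sqrt{\log M}$ times the decrease in the logarithmic loss, and hence at most $40K\sqrt{\log M}$. For bounded $K$, the entropy of AdaBoost's weights is therefore always $(1-o(1))\log M$.
2. We show that this cannot be improved. For all $K\ge M^{-1/20}$, the worst-case deficit is $\Theta(\min\{K\sqrt{\log M},\log M\})$. The examples have binary weak classifiers, uniform initial weights and no ties.
3. We find the effect of shrinkage. Multiplying the steps by $\nu\in(0,1]$ changes the factor to $(\log M)^{\nu/2}$, with matching bounds for every $\nu$.

Logarithms are natural. For a distribution $u$ on the $M$ examples, $\mathbb E_u$ is the weighted average, and $D(u)=\sum_i u_i\log(Mu_i)$ is the *entropy deficit*, that is, $\log M$ minus the entropy. We write
$$\beta=\nu/2,\qquad \theta=1-\beta .$$
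Implied constants depend only on $\nu$.

Section 2 recalls the two algorithms. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2 Stage-wise and Regularized AdaBoost

The weak classifiers are $\pm h_1,\dots,\pm h_N$, with values in $\{-1,+1\}$. Put $A_{ij}=y_ih_j(x_i)$. For signed coefficients $w\in\mathbb R^N$, define
$$G(w)=-\log\Big(\frac1M\sum_i e^{-(Aw)_i}\Big),\qquad u(w)_i=\frac1M e^{G(w)-(Aw)_i}.$$
The *gain* $G$ is concave, $G(0)=0$, and $\nabla G(w)=A^\top u(w)$ is the vector of edges. The largest edge under $u$ is $r(u)=\|A^\top u\|_\infty$. Let
$$K=\min\{D(u):r(u)=0\},$$
with $K=\infty$ if no such distribution exists.

AdaBoost$_{\ell1}$ at temperature $T$ maximizes $G$ subject to $\|w\|_1\le1/T$. In our notation, the duality theorem of [1] states that
$$\max_{\|w\|_1\le 1/T}G(w)=\min_u\{D(u)+r(u)/T\},$$
and that $u(w_T)$ attains the minimum when $w_T$ attains the maximum. It follows that
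$$D(u(w_T))\le G(w_T),\qquad G(w)\le K\quad\text{for all }w. \tag{1}$$
We ask how much of the first inequality survives stage-wise training.

Stage-wise AdaBoost starts at $w_0=0$. In round $t$ it forms $u_t=u(w_{t-1})$ and selects a classifier with the largest edge $r_t=r(u_t)$. It adds that classifier with coefficient $\alpha_t=\nu\operatorname{artanh}r_t$. The standard algorithm has $\nu=1$. We consider rounds with $0<r_t<1$, since the algorithm otherwise terminates. For a run of $n$ rounds we write $G_t=G(w_t)$ and $S=\sum_{t\le n}\alpha_t$.

## 3 Entropy of the Stage-wise Weights

### 3.1 AdaBoost cannot stop close to a much better ensemble

We need two lemmas. The first is a standard estimate for one round; see [13], [14] for the factor $\theta$.

**Lemma 3.1.** The quantity $g_t=(G_t-G_{t-1})/r_t$ satisfies $g_t\ge\max\{\theta\alpha_t,\ \alpha_t-1\}$.

*Proof.* With $z=\operatorname{artanh}r_t$,
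$$G_t-G_{t-1}=\log\cosh z-\log\cosh(z-\alpha_t)=\int_0^{\alpha_t}\tanh(z-a)\,da .$$
Concavity gives $\tanh(z-a)\ge r_t(1-a/z)$, which yields the first bound. The second follows from $r_t\le1$ and $z-\log2\le\log\cosh z\le z$ for $z\ge0$. ∎

The second lemma adapts the potential argument of Mukherjee, Rudin and Schapire [10, Lemmas 3–5]. Their bound on the distance to the comparison point grows during the run. We place the comparison point near the *end* of the run, so the bound shrinks, and long steps need separate treatment.

**Lemma 3.2.** If $\|v-w_n\|_1\le\Delta$, then
$$G(v)-G_n\le G_n\cdot\min\left\{\frac{S+\Delta}{\theta S},\ \Big[\Big(1+\frac S{\Delta+1}\Big)^\theta-1\Big]^{-1}\right\}.$$

*Proof.* Let $R_t=G(v)-G_t$. This sequence decreases, and we may assume $R_n>0$. Let $d_t=\Delta+\sum_{t<j\le n}\alpha_j$, so that $\|v-w_t\|_1\le d_t$. By concavity, $R_{t-1}\le r_td_{t-1}$. In particular $r_t\ge R_n/(S+\Delta)$, and $G_n\ge\theta\sum_t\alpha_tr_t$ gives the first bound.

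For the second, write $\alpha=\alpha_t$ and $d=d_{t-1}\ge\alpha$. We have $R_t\le R_{t-1}(1-g_t/d)$, and we claim that
$$g_t\ge\frac{\theta\alpha d}{d+1-\beta\alpha}.$$
If $\beta\alpha\le1$, the right side is at most $\theta\alpha$. Otherwise it decreases in $d$, so it is at most $\theta\alpha^2/(\theta\alpha+1)\le\alpha-1$. Lemma 3.1 proves the claim in both cases.

Put $z=\alpha/(d+1)$. Since $(1-z)^\beta\le1-\beta z$,
$$\frac{R_t}{R_{t-1}}\le\frac{1-z}{1-\beta z}\le(1-z)^\theta=\Big(\frac{d_t+1}{d_{t-1}+1}\Big)^\theta .$$
Multiply over $t$ and use $R_0=R_n+G_n$. ∎

### 3.2 AdaBoost approximately maximizes the entropy at every round

Let $u=u(w_n)$ and $\ell_i=\log(Mu_i)$. The function $\kappa(\ell)=\ell-1+e^{-\ell}$ is nonnegative. Since $\mathbb E_ue^{-\ell}=1$, we have $D(u)=\mathbb E_u\kappa(\ell)$.

If the weights are concentrated, then scaling the ensemble down slightly increases its gain. Lemma 3.2 limits this increase.

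**Theorem 3.1.** For every $n$ and every $\Lambda\ge1$,
$$\mathbb E_u\,\kappa(\min\{\ell,\Lambda\})\le40\,\Lambda^{\nu/2}G_n .$$
In particular, for $M\ge3$,
$$D(u)\le40(\log M)^{\nu/2}G_n\le40(\log M)^{\nu/2}K .$$

*Proof.* We may assume $\Lambda\le\max\{1,\max_i\ell_i\}$, because the left side is constant beyond that value. For $0<\tau<1$, the point $v=(1-\tau)w_n$ is within $\tau S$ of $w_n$, and
$$G(v)-G_n=-\tau G_n-\log\mathbb E_ue^{-\tau\ell}. \tag{2}$$
Take $\tau=1/(2\Lambda)$ and $\chi(\ell)=(1-e^{-\tau\ell})/\tau-(1-e^{-\ell})$. From (2) and $-\log z\ge1-z$,
$$\mathbb E_u\chi(\ell)\le G_n+(G(v)-G_n)/\tau . \tag{3}$$

Both $\chi$ and $\kappa$ vanish at $0$, and $\chi'(\ell)=e^{-\tau\ell}-e^{-\ell}$. We compare derivatives on three ranges.

- On $[0,\Lambda]$, we have $\chi'=e^{-\tau\ell}(1-e^{-(1-\tau)\ell})\ge e^{-1/2}(1-\tau)\kappa'$.
- On $(-\infty,0]$, convexity of the exponential gives $-\chi'\ge(1-\tau)(-\kappa')$.
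- On $[\Lambda,\infty)$, we have $\chi'\ge0$.

Hence $\chi(\ell)\ge0.3\,\kappa(\min\{\ell,\Lambda\})$, and it suffices to bound the right side of (3) by $12\Lambda^\beta G_n$.

If $\Lambda=1$, the first bound of Lemma 3.2 gives $G(v)-G_n\le3G_n$, which is enough.

Otherwise $\Lambda\le\max_i\ell_i\le2S$, so $S/(\tau S+1)\ge0.4\Lambda$. By concavity of $z^\theta$,
$$(1+0.4\Lambda)^\theta-1\ge(1.4^\theta-1)\Lambda^\theta\ge\tfrac2{11}\Lambda^\theta\qquad(\Lambda\ge1). \tag{4}$$
The second bound of Lemma 3.2 now shows that the right side of (3) is at most $(1+11\Lambda^\beta)G_n$.

For the last statement, take $\Lambda=\log M$ and use (1). ∎

Using only $G(v)\le K$ in (3) gives the bound $O(K\log M)$ mentioned in the introduction. The improvement comes from the greedy choice of classifiers.

As an example, suppose that every ensemble misclassifies at least a fraction $\eta$ of the training set. Then $G_n\le\log(1/\eta)$. The entropy of standard AdaBoost's weights thus never falls below $\log M-40\sqrt{\log M}\log(1/\eta)$.

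### 3.3 Connection with capping and with Tsallis entropy

Shen and Li compare Shannon entropy with two other ways of keeping $u$ flat, namely a hard cap and Tsallis entropy. We can treat both. Let $D_q(u)=\frac1{q-1}\log\mathbb E_ue^{(q-1)\ell}$. This Rényi deficit is nondecreasing in $q$, and it is a decreasing function of the Tsallis entropy of order $q$.

**Corollary 3.1.** For every $n$, every $\Lambda\ge1$ and every $0<q<1$,
$$\sum_{i:\,u_i\ge e^\Lambda/M}u_i\le\frac{109\,G_n}{\Lambda^{1-\nu/2}},\qquad D_q(u)\le\frac{57\,G_n}{(1-q)^{\nu/2}} .$$

*Proof.* The first bound follows from Theorem 3.1 and $\kappa(\Lambda)\ge\Lambda/e$.

For the second, put $\tau=1-q$. If $S\ge1/\tau$, then (2), Lemma 3.2 and (4) with $\Lambda=1/\tau$ give $D_q(u)\le(1+5.5\tau^{-\beta})G_n$. Otherwise every $\ell_i\le2/\tau$, so $D_q(u)\le D(u)\le40(2/\tau)^\beta G_n$. ∎

The dependence on $M$ also disappears when the edge reaches a new minimum.

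**Proposition 3.1.** If $r(u)\le r_t$ for all $t\le n$, then $D(u)\le3G_n$.

*Proof.* We have $D(u)=G_n-w_n^\top A^\top u\le G_n+r(u)S$. Lemma 3.1 gives $G_n\ge r(u)S/2$. ∎

## 4 Worst-case Training Sets

We now show that Theorem 3.1 has the right order.

**Theorem 4.1.** Fix $\nu\in(0,1]$. There are constants $c,L_0>0$ with the following property. Suppose that
$$L\ge L_0,\qquad e^{-L}\le\varepsilon\le\tfrac12L^{\nu-1},\qquad M\ge e^{10L}.$$
Then there is a matrix $A\in\{\pm1\}^{M\times n}$, with $n=O(L^{3/2}/\varepsilon)$, such that:

1. $K\le3\varepsilon L^{\theta}$;
2. in each of the first $n$ rounds, the classifier with the largest edge is unique;
3. after these rounds, the examples with $Mu_i\ge e^{L/3}$ have total weight at least $c\varepsilon$.

Proposition 3.1 shows that the edges must grow. We build a run whose edge is about $\varepsilon s^{-\beta}$ when the remaining steps sum to about $s$. The difficulty is that the late classifiers, although much stronger when they are used, must look weaker until then.

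Sections 4.1–4.3 construct a weighted training set, and Section 4.4 removes the weights. We use a large constant $s_0=s_0(\nu)$ and take $L_0$ large in terms of it. The implied constants in Sections 4.1–4.3 do not depend on $s_0$.

### 4.1 A family of example types

For $0<\mu\le1$, let $\xi(\mu)=\mu^{-1/\beta}(1-\mu^{1/3})$. This function decreases from $\infty$ to $0$. Its inverse $m(s)$ satisfies, for $s\ge s_0$,
$$\tfrac12s^{-\beta}\le m(s)\le s^{-\beta},\qquad m(s-1)=m(s)(1+O(1/s)). \tag{5}$$
Put $\gamma(s)=\frac23\beta^2m(s)^{1/3}$. Our relative errors will be $O(\sqrt m)$, which is much smaller than $\gamma$ when $s_0$ is large.

Let $f_\mu(s)=\mu$ if $\mu\le m(s)$, and $f_\mu(s)=0$ otherwise. The variable $s$ will decrease during the run, so type $\mu$ acquires an advantage $\mu$ once $s$ reaches $\xi(\mu)$. Define a probability density $q_s$ on $(0,1]$ and a function $F$ by
$$q_s(\mu)\propto\exp\int_0^sf_\mu(s')\,ds'=e^{\mu\min\{s,\xi(\mu)\}},\qquad F(s,s')=\int_0^1f_\mu(s')q_s(\mu)\,d\mu .$$

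**Lemma 4.1.** Let $s\ge s_0$, $m=m(s)$ and $\gamma=\gamma(s)$. Then $q_s\ge\exp(-s^\theta)$, and
$$\begin{aligned}F(s,s)&=m(\theta+\gamma/2+O(\sqrt m)),\\ F(s,s')&\le F(s,s)+O(m^2)&&\text{for }s'\ge s-1,\\ 0\le F(s,s')&\le m(1+O(m))&&\text{for all }s'>0.\end{aligned}$$

*Proof.* Let $\psi(\mu)=\mu\xi(\mu)$ and
$$p(\mu)=-\psi'(\mu)=\frac\theta\beta\,\xi(\mu)+\frac13\mu^{1/3-1/\beta}\ge\frac13\mu^{-1/\beta}.$$
The unnormalized density equals $e^{\mu s}$ on $(0,m]$ and $e^{\psi(\mu)}$ on $[m,1]$. It lies between $1$ and $e^{ms}\le\exp(s^\theta)$, which gives the bound on $q_s$.

Let $k\in\{0,1\}$. Since $ms\ge1/(2m)$,
$$\int_0^m\mu^ke^{\mu s}d\mu=\frac{m^ke^{ms}}s(1+O(m)).$$
Write $I_k=\int_m^1\mu^ke^{\psi}d\mu$. As $(\mu^k/p)'=O(\mu^{k+1})$, integration by parts gives
$$I_k=m^ke^{ms}/p(m)-3+O(I_{k+1}).$$
Also $I_{k+1}\le2mI_k+e^{\psi(2m)}$ and $0\le\psi(2m)\le ms-1/(6m)$. Hence
$$I_k=\frac{m^ke^{ms}}{p(m)}(1+O(m)).$$

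The mean of $q_s$ is therefore $m(1+O(m))$, which proves the third estimate. Since $p(m)/s=\theta/\beta+m^{1/3}/3+O(m^{2/3})$,
$$F(s,s)=m\,\frac{p(m)}{s+p(m)}(1+O(m))=m\Big(\theta+\frac{\beta^2m^{1/3}}3+O(m^{2/3})\Big).$$
This proves the first estimate. For the second, note that $q_s=O(s)$ and that $[m,m(s-1)]$ has length $O(m/s)$. ∎

### 4.2 The weighted training set

We define a distribution $P$ on rows $a=(a_1,\dots,a_n)\in\{\pm1\}^n$, one column at a time, together with a run that uses column $t$ in round $t$. Section 4.3 verifies that this is the greedy run. Building a dictionary along the intended run is a device from lower bounds for matching pursuit [15], [16].

Let $u_t\propto P\exp(-\sum_{j<t}\alpha_ja_j)$, with expectation $\mathbb E_t$. Set
$$r_t=\mathbb E_ta_t,\qquad\alpha_t=\nu\operatorname{artanh}r_t,\qquad s_1=L,\qquad s_{t+1}=s_t-\alpha_t .$$
The last round $n$ is the first with $s_{n+1}<s_0$. Write $m_t=m(s_t)$, $\gamma_t=\gamma(s_t)$ and $\lambda_t=1-\gamma_t$.

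**The outlier.** One distinguished row has initial weight $\omega_1=\varepsilon e^{-L/2}$, and weight $\omega_t$ under $u_t$. Its entry in column $t$ is $-1$ if $\omega_t<\varepsilon s_t^{-2}$, and $+1$ otherwise.

**The ordinary rows.** Every other row has a type $k$. With probability $1-\varepsilon$ the type is a special symbol $*$. With probability $\varepsilon$ it is a number $\mu$ drawn from $q_L$. Given the type, the entries form a Markov chain:
$$\mathbb E[a_1\mid k]=b_1^k+\beta\varepsilon m_1,\qquad\mathbb E[a_{t+1}\mid k,a_1,\dots,a_t]=b_{t+1}^k-\lambda_t(a_t-b_t^k). \tag{6}$$
The baselines are
$$b_t^*=\varepsilon c_t,\qquad b_t^\mu=f_\mu(s_t)-(1-\varepsilon)c_t,$$
where $c_t$ is chosen below.

Write the conditional edge as $\rho_t^k=\mathbb E_t[a_t\mid k]=b_t^k+o_t^k$. Round $t$ reweights in proportion to $1-\sigma_ta_t$, where $\sigma_t=\tanh\alpha_t$. It lowers the conditional mean of $a_t$ by
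$$\delta_t^k=\frac{\sigma_t(1-(\rho_t^k)^2)}{1-\sigma_t\rho_t^k}.$$
Thus (6) gives
$$o_1^k=\beta\varepsilon m_1,\qquad o_{t+1}^k=\lambda_t(\delta_t^k-o_t^k). \tag{7}$$

Let $\pi_t$ be the density of $\mu$ under $u_t$, given that the type is a number. Both $\pi_t$ and $o_t^k$ are determined before column $t$ is built, so we may set
$$c_t=\int(f_\mu(s_t)+o_t^\mu)\,\pi_t(\mu)\,d\mu-o_t^* .$$
Then $\int\rho_t^\mu\pi_t(\mu)\,d\mu=\rho_t^*$. Consequently the two kinds of ordinary rows keep the exact weight ratio $(1-\varepsilon):\varepsilon$ throughout.

**Lemma 4.2.** The construction is well defined. For all $t,j\le n$ and all types $k$,
$$o_t^k=\beta\varepsilon m_t(1+O(\sqrt{m_t})),\qquad r_t=\varepsilon m_t(1+\gamma_t/2+O(\sqrt{m_t})), \tag{8}$$
$$\mathbb E_t[b_j^k\mid\text{ordinary}]=\varepsilon F(s_t,s_j)(1+O(\sqrt{m_t})). \tag{9}$$
Moreover $\omega_t\le2\varepsilon s_t^{-2}$, $\ \omega_{n+1}\ge\varepsilon/(2s_0^2)$, and $n=O(L^{3/2}/\varepsilon)$.

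*Proof.* We prove by induction the coarse bounds
$$\tfrac12\varepsilon m_j\le r_j\le2\varepsilon m_j,\qquad|o_j^k|\le\varepsilon m_j,\qquad|o_j^k-o_j^{k'}|\le\varepsilon m_j^{5/2}, \tag{10}$$
and derive the finer estimates from them. Assume (10) for all $j<t$. For these $j$, the numbers $b_j^k$ and $\rho_j^k$ are $O(m_j)$, and
$$\delta_j^k=\nu r_j(1+O(m_j^2)). \tag{11}$$

*Differences between types.* The last bound in (10) is trivial at $t=1$. For $t=j+1$, (7) and (11) bound the difference by
$$(1-\gamma_j)\varepsilon m_j^{5/2}+O(\varepsilon m_j^3)\le\varepsilon m_t^{5/2}.$$

*The outlier.* An entry $-1$ multiplies its weight by a factor in $[e^{\alpha_j},e^{2\alpha_j}]$. An entry $+1$ multiplies it by a factor in $[e^{-\alpha_j},1]$. Since $e^{2\alpha_j}\le2$, the rule for its entries keeps $\omega_t\le2\varepsilon s_t^{-2}=O(\varepsilon m_t^4)$.

*The distribution of types.* For $j<t$,
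$$\log(1-\sigma_j\rho_j^\mu)=-\alpha_jf_\mu(s_j)+C_j+O(\alpha_j\varepsilon m_j^{5/2}),$$
where $C_j$ does not depend on $\mu$. We have $\varepsilon\le s^{2\beta-1}$ for $s\le L$, so the errors sum to
$$O\Big(\int_{s_t}^Ls^{-1-\beta/2}ds\Big)=O(\sqrt{m_t}).$$
The function $f_\mu$ has a single jump and is at most $m_t$ on $[s_t,L]$. Hence
$$\sum_{j<t}\alpha_jf_\mu(s_j)=\int_{s_t}^Lf_\mu(s)\,ds+O(m_t^2).$$
It follows that $\pi_t=q_{s_t}(1+O(\sqrt{m_t}))$ uniformly in $\mu$. The terms $c_j$ cancel exactly when $b_j^k$ is averaged over the ordinary rows. This gives (9) for every column, including those built later.

*The edge.* Let $\eta_t$ be the $u_t$-average of $o_t^k-\beta\varepsilon m_t$ over the ordinary rows. For each round $j$ already built, (9) and Lemma 4.1 give
$$r_j=\varepsilon m_j(1+\gamma_j/2)+\eta_j+O(\varepsilon m_j^{3/2}). \tag{12}$$
Substitute (11) and (12) into (7), and use (5) and
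$$\lambda_j\big(\nu(1+\gamma_j/2)-\beta\big)=\beta(1-\gamma_j^2).$$
The result is $\eta_{j+1}=-\lambda_j(1-\nu)\eta_j+O(\varepsilon m_j^{3/2})$. Since $\eta_1=0$ and $m_j$ increases, $\eta_t=O(\varepsilon m_t^{3/2})$. This proves the first part of (8), and hence $b_t^k=O(m_t)$.

As $m\ll\gamma$, the conditional means in (6) lie in $(-1,1)$, so column $t$ is well defined. Now (12) holds at $t$ and gives the second part of (8). For large $s_0$, (8) implies the remaining bounds in (10). The induction is complete.

*The end of the run.* The bound on $n$ follows from $\alpha_t\ge\nu\varepsilon m_1/2$. If all entries of the outlier are $-1$, then $\omega_{n+1}\ge\omega_1e^{L-s_0}\ge\varepsilon$. Otherwise $\omega_ts_t^2\ge\varepsilon/2$ just after its last entry $+1$. This product does not decrease afterward, because $(s_{t+1}/s_t)^2\ge e^{-\alpha_t}$. In both cases $\omega_{n+1}\ge\varepsilon/(2s_0^2)$. ∎

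### 4.3 AdaBoost selects the columns in order

**Lemma 4.3.** For all $t,j\le n$ with $j\ne t$, we have $|\mathbb E_ta_j|\le r_t-\varepsilon/L$.

*Proof.* Fix $t$, and let $V_j^k=\mathbb E_t[a_j\mid k]-b_j^k$. We first show that, for $j\ne t$,
$$-\tfrac23\varepsilon m_t\le V_j^k\le\beta\varepsilon m_t(1-\gamma_t+O(\sqrt{m_t})). \tag{13}$$

For $j>t$, the transitions out of positions $t,t+1,\dots$ have not been reweighted. Therefore
$$V_j^k=o_t^k\prod_{i=t}^{j-1}(-\lambda_i), \tag{14}$$
and (13) follows from (8).

For $j<t$, condition on $k$ and omit it from the notation. The ratio $u_t/u_{j+1}$ depends only on $a_{j+1},\dots,a_{t-1}$. By the Markov property, the law of $a_j$ given $a_{j+1}$ is the same under both distributions.

Under $u_{j+1}$, these two entries have means $\rho_j-\delta_j$ and $\rho_{j+1}$, and covariance $-\lambda_j(1-(\rho_j-\delta_j)^2)$. Regression on a binary variable is linear. So $\zeta_j=\rho_j-\mathbb E_t[a_j\mid k]$ satisfies
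$$\zeta_t=0,\qquad\zeta_j=\delta_j-\lambda_j\frac{1-(\rho_j-\delta_j)^2}{1-\rho_{j+1}^2}\,\zeta_{j+1}.$$
The fraction is $1+O(m_j^2)$. Also $\delta_{j+1}=\delta_j(1+O(\sqrt{m_j}))$ by (5), (8) and (11). Backward induction, using $0\le\zeta_{j+1}\le\delta_{j+1}$ at each step, gives
$$(\gamma_j-O(\sqrt{m_j}))\,\delta_j\le\zeta_j\le\delta_j .$$
Since $V_j=o_j-\zeta_j$ and $\delta_j=2\beta\varepsilon m_j(1+O(\gamma_j))$,
$$-\tfrac23\varepsilon m_j\le V_j\le\beta\varepsilon m_j(1-\gamma_j).$$
Both $m_j$ and $m_j(1-\gamma_j)$ increase with $j$, so (13) holds.

Now average over types and apply (9). The outlier changes each edge by $O(\varepsilon m_t^4)$. Since $F\ge0$, we get $\mathbb E_ta_j\ge-\frac34\varepsilon m_t$. For the upper bound there are two cases.

If $s_j\ge s_t-1$, then Lemma 4.1 and (13) give
$$\mathbb E_ta_j\le\varepsilon m_t\big(1+\gamma_t/2-\beta\gamma_t+O(\sqrt{m_t})\big).$$

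If $s_j<s_t-1$, then $j-t=\Omega(1/m_t)$, because each step that starts in $[s_t-1,s_t]$ has length $O(m_t)$. The product in (14) therefore has absolute value at most $\exp(-\Omega(m_t^{-2/3}))$. Lemma 4.1 gives $\mathbb E_ta_j\le\varepsilon m_t(1+O(\sqrt{m_t}))$.

Comparing with (8), we obtain $r_t-|\mathbb E_ta_j|\ge\beta\varepsilon m_t\gamma_t/2=\Omega(\varepsilon L^{-2/3})$. This exceeds $\varepsilon/L$ for large $L$. ∎

**Lemma 4.4.** There is a distribution $P^\circ$ on rows under which every column has mean zero, and $\mathrm{KL}(P^\circ\|P)\le2\varepsilon L^\theta$.

*Proof.* Choose type $*$ with probability $1-\varepsilon$, and otherwise choose $\mu$ uniformly in $[\frac12,1]$. Use the transitions in (6), but start with $\mathbb E[a_1\mid k]=b_1^k$. Then $\mathbb E[a_t\mid k]=b_t^k$ for all $t$. For these values of $\mu$ we have $f_\mu(s_t)=0$, so every column has mean zero.

Forgetting the type cannot increase relative entropy. By the chain rule and $q_L\ge\exp(-L^\theta)$,
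$$\mathrm{KL}(P^\circ\|P)\le-\log(1-\omega_1)+\varepsilon(L^\theta+\log2)+O(\varepsilon^2m_1^2)\le2\varepsilon L^\theta .\qquad∎$$

### 4.4 Uniform initial weights

The distribution $P$ has about $2^n$ atoms, which is too many. We first reduce its support and then round its weights.

*Proof of Theorem 4.1.* Keep the outlier as a separate atom, and let $\phi=P^\circ/P$. Consider the $P$-expectations of the following functions:

- $e^{-\sum_{i<t}\alpha_ia_i}$ and $a_je^{-\sum_{i<t}\alpha_ia_i}$, for $t\le n+1$ and $j\le n$;
- $\phi$, $\phi\log\phi$, and $\phi a_j$ for $j\le n$;
- the indicator of the outlier.

By Carathéodory's theorem, some distribution on $J\le(n+2)^2\le e^{3L}$ of the atoms has the same expectations. Replace $P$ by this distribution and $P^\circ$ by $\phi P$. All edges, the outlier's weights, and the conclusion of Lemma 4.4 are preserved.

Take $\lceil(M-J)P(a)\rceil$ copies of each atom $a$. Add copies of an ordinary atom until there are $M$ rows. The resulting empirical distribution $Q$ satisfies $Q\ge(1-J/M)P$. Therefore
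$$\mathrm{KL}(P\|Q)\le2J/M,\qquad K\le\mathrm{KL}(P^\circ\|Q)\le2\varepsilon L^\theta+2J/M\le3\varepsilon L^\theta .$$

Let $u_t'$ be AdaBoost's weights on this training set, summed over copies. We prove by induction that
$$\mathrm{KL}(u_t\|u_t')\le\frac{2J}M\exp\Big(2\sum_{j<t}\alpha_j\Big)\le2e^{-5L}. \tag{15}$$
Given (15), Pinsker's inequality yields $\|u_t-u_t'\|_1\le\varepsilon e^{-L}$. By Lemma 4.3, AdaBoost selects column $t$, with no tie.

In both runs, the update preserves the conditional laws given $a_t$. In the chain rule for relative entropy, the conditional term grows by a factor of at most $e^{2\alpha_t}$, because $u_{t+1}\le e^{2\alpha_t}u_t$.

The other term compares two laws on $\{\pm1\}$ with means $\tanh z$ and $\tanh z'$. It lies between $(1-\bar r^2)(z-z')^2/2$ and $(z-z')^2/2$, where $\bar r$ is the larger absolute mean. The update multiplies both $z$ and $z'$ by $1-\nu$. For large $s_0$ we have $(1-\nu)^2\le1-\bar r^2$, so this term does not grow. This proves (15) for all $t\le n+1$.

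Finally, the copies of the outlier form a fraction at most $\omega_1+1/M\le2\varepsilon e^{-L/2}$ of the rows. Their final weight is at least $\varepsilon/(2s_0^2)-\varepsilon e^{-L}\ge\varepsilon/(3s_0^2)$. Each of them therefore has $Mu_i\ge e^{L/2}/(6s_0^2)\ge e^{L/3}$. ∎

### 4.5 The bounds match

**Theorem 4.2.** Fix $\nu\in(0,1]$. Let $M$ be large and $M^{-1/20}\le K_0\le(\log M)^{\nu/2}$. Over all training sets of $M$ examples with $K\le K_0$, and over all rounds $t$,
$$\sup D(u_t)=\Theta\big(K_0(\log M)^{\nu/2}\big).$$
For standard AdaBoost, the supremum is $\Theta(\min\{K_0\sqrt{\log M},\log M\})$ for every $K_0\ge M^{-1/20}$.

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $L=\frac1{10}\log M$ and $\varepsilon=K_0/(7L^\theta)$. These satisfy the hypotheses of Theorem 4.1. The resulting training set has $K\le K_0$. Since $\kappa\ge0$, its final weights satisfy
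$$D(u)\ge c\varepsilon\,\kappa(L/3)=\Omega(K_0L^{\beta}).$$
When $\nu=1$ and $K_0>\sqrt{\log M}$, use the example for $K_0=\sqrt{\log M}$ and the bound $D\le\log M$. ∎

Taking $L=3\Lambda$ in Theorem 4.1 shows that the capping bound in Corollary 3.1 is also tight for large $\Lambda$, up to a constant. Table 1 summarizes the results.

**Table 1.** Worst-case ratio $D(u)/K$.

| Example weights | Ratio |
|---|---|
| AdaBoost$_{\ell1}$, any temperature [1] | at most $1$ |
| AdaBoost, at a new minimum of the edge | at most $3$ |
| AdaBoost, any round | $\Theta(\sqrt{\log M})$ |
| AdaBoost with shrinkage $\nu$, any round | $\Theta((\log M)^{\nu/2})$ |

## 5 Discussion and Conclusion

The entropy guarantee of AdaBoost$_{\ell1}$ extends to every round of stage-wise AdaBoost, at the cost of a factor of order $\sqrt{\log M}$, and this cost is unavoidable. In particular, standard AdaBoost can lose a constant fraction of its entropy when $K$ is of order $\sqrt{\log M}$, but not when $K=o(\sqrt{\log M})$.

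Shannon entropy is the boundary case. For each order $q<1$, the ratio $D_q/K$ is bounded independently of $M$. For $q\ge1$ it is unbounded.

The results also give a dual reason for shrinkage. The constant in Theorem 3.1 does not depend on $\nu$, so $\nu=O(1/\log\log M)$ recovers the guarantee (1) up to a constant factor. No monotonicity of the regularization path is needed.

We have not optimized the constants. For $\nu<1$, the lower bound is shown to match only when $K_0\le(\log M)^{\nu/2}$. The upper bound uses a class closed under negation and a weak learner that maximizes the edge. All results concern the training weights and make no claim about test error. It remains open whether LogitBoost obeys a similar law for the binary relative entropy in its dual.

## References

[1] C. Shen and H. Li. On the dual formulation of boosting algorithms. *IEEE Trans. Pattern Anal. Mach. Intell.*, 32(12):2216–2231, 2010.

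[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55, 1997.

[3] C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. *COLT*, 2000.

[4] R. A. Servedio. Smooth boosting and learning with malicious noise. *J. Mach. Learn. Res.*, 4, 2003.

[5] A. Demiriz, K. P. Bennett and J. Shawe-Taylor. Linear programming boosting via column generation. *Mach. Learn.*, 46, 2002.

[6] M. K. Warmuth, K. Glocer and S. V. N. Vishwanathan. Entropy regularized LPBoost. *ALT*, 2008.

[7] J. Kivinen and M. K. Warmuth. Boosting as entropy projection. *COLT*, 1999.

[8] M. Collins, R. E. Schapire and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Mach. Learn.*, 48, 2002.

[9] S. Rosset, J. Zhu and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *J. Mach. Learn. Res.*, 5, 2004.

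[10] I. Mukherjee, C. Rudin and R. E. Schapire. The rate of convergence of AdaBoost. *J. Mach. Learn. Res.*, 14, 2013. arXiv:1106.6024.

[11] M. Telgarsky. A primal-dual convergence analysis of boosting. *J. Mach. Learn. Res.*, 13, 2012.

[12] R. M. Freund, P. Grigas and R. Mazumder. AdaBoost and forward stagewise regression are first-order convex optimization methods. arXiv:1307.1192.

[13] G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *J. Mach. Learn. Res.*, 6, 2005.

[14] M. Telgarsky. Margins, shrinkage, and boosting. *ICML*, 2013.

[15] E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 19, 2003.

[16] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679.
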